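# Retrial queues with impatient customers as reflected autoregressive processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the M/G/1 retrial queue with impatient customers, for which even an analytical expression for the server utilization has been an open problem. Arrivals are Poisson, retrial and patience times are exponential, and service times are arbitrary with finite mean. We show that the numbers of waiting customers are conditionally Poisson, and that their conditional means form an autoregressive process with dependent coefficients. For one orbit this gives the stationary distribution, and the transient distribution from an empty start, in terms of an explicit continued fraction that converges at a factorial rate. For several orbits with different parameters we obtain geometrically convergent series of products of known transforms. Any number of impatient non-preemptive priority classes can be added, so that every component of the vector-valued process is autoregressive. For systems without priority classes we also derive the waiting time transform of served customers, and show that deterministic service times maximize the utilization for given means. Under finite second moments, we identify their stationary heavy-traffic limit for long patience times.

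## 1 Introduction

The subject of this paper is the vector-valued recursion

$$X_{i,n+1}=\sum_{l=1}^{X_{i,n}}I_{i,l,n}+Z_{i,n}-Q_{i,n+1},\qquad i=1,\dots,K,\tag{1}$$

together with real-valued recursions such as

$$\xi_{n+1}=[V_n\xi_n+c(1-V_n)-A_n]^+,\tag{2}$$

$$\xi_{n+1}=\max\{\tilde\xi_n-A_n,\;U_n^{\nu/\lambda}\tilde\xi_n\},\qquad \tilde\xi_n=V_n\xi_n+c(1-V_n).\tag{3}$$

In (1), $X_{i,n}$ counts the class $i$ customers who are waiting just after the start of the $n$th service, whose length is $B_n$. Given $B_n$, the $I_{i,l,n}$ are Bernoulli with parameter $e^{-\theta_iB_n}$, and $Z_{i,n}$ is Poisson with mean $c_i(1-e^{-\theta_iB_n})$. The term $Q_{i,n+1}$ counts those who are removed between two services. Thus the autoregressive coefficients and the inputs of all components depend on the same service time. In (2) and (3), $V_n=e^{-\theta B_n}$, $A_n$ is unit exponential and $U_n$ is uniform on $(0,1)$. Our goal is an exact analysis of (1) for arbitrary service time distributions.

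The reflected autoregressive process with a constant coefficient was studied in [5], and random coefficients in [4]. Integer-valued versions and the associated functional equations appear in [3, 1]. Dimitriou and Fiems [7] removed several independence assumptions from these models. In [7, Section 8] they used a scalar recursion of type (1) to describe a retrial queue with impatience. There the retrial rate does not grow with the orbit size, and the thinning probability takes finitely many values and is independent of the input. They also solved a priority model in which one of two components is autoregressive. They proposed vector-valued processes and scaling limits as further problems.

If customers retry and give up independently of each other in continuous time, one arrives at the classical retrial queue with impatient, or nonpersistent, customers. For exponential service times its solution is known in terms of confluent hypergeometric functions [9]. For general service times, Greenberg [12] gave approximations and bounds. Yang, Posner and Templeton [19] used the method of moments to express the stationary quantities through the server utilization, which they then computed numerically. The survey [16, Section 3.1] records that the equations for the generating functions have not been solved, and that an analytical expression for the utilization is an open problem.

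Without impatience, retrial queues with several orbits or with a priority class were treated in [13, 8]. Without retrials, the busy period of the M/G/1 queue with reneging was found in [17], and two-class priority queues with impatience were studied in [14].

Our main contribution is the solution of these models in any dimension. The simplest case is the model of [19]. Let $\lambda$ be the arrival rate and $\nu$ the retrial rate per customer. Let the service time have Laplace–Stieltjes transform (LST) $\beta$ and finite mean $b$. A blocked new customer joins the orbit with probability $p>0$, and a blocked retrial returns to it with probability $p'<1$. Put

$$\theta=\nu(1-p'),\qquad c=\lambda p/\theta,\qquad \Lambda=c+\lambda/\nu,\qquad \phi_k=1-\beta(k\theta).$$

We prove that the utilization equals

$$1-\frac{1}{1+b\,(\lambda+\nu c(1-r_1))},\qquad r_1=\cfrac{1}{1+\Lambda\phi_1-\cfrac{2c\phi_1}{2+\Lambda\phi_2-\cfrac{3c\phi_2}{3+\Lambda\phi_3-\cdots}}}.\tag{4}$$

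Theorem 5 gives the whole distribution, both stationary and transient from an empty start. Theorems 2 and 3 cover several orbits, where a convergent series replaces the continued fraction. Theorem 9 adds any number of impatient priority classes, and Theorem 12 is a scaling limit. Throughout there is one server, arrivals are Poisson, retrial and patience times are exponential, and every class has a positive abandonment rate during services.

The method has two steps. First, (1) is a Poisson mixture over a real-valued autoregressive process. This process is (2) for one ordinary queue, and (3) for the model of [19]. Second, suitable moments of this process satisfy the backward equations of a killed birth–death chain.

Both ideas have precedents. Poisson mixtures are used for master equations in [11], and unobserved customers are kept as a Poisson process in the study of the greedy server [10]. The second step is a moment duality in the sense of [15]. For one class, moment equations already underlie [19]. Here they are closed by the fact that our moments lie in $[0,1]$.

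## 2 The model and its autoregressive representation

### 2.1 The model

There is one server and there are $K$ classes. Classes $1,\dots,d$ wait in ordinary queues and classes $d+1,\dots,K$ wait in orbits, where $0\le d\le K$. Class $i$ arrives in a Poisson stream of rate $\lambda_i>0$. Its service times $B_i>0$ have LST $\beta_i$ and finite mean $b_i$. Services are never interrupted, and all primitives are independent.

- An arrival who finds the server idle starts service. Otherwise he joins his queue or orbit with probability $p_i\in(0,1]$.
- While the server is busy, each waiting class $i$ customer leaves at rate $\theta_i>0$.
- After a service, the server takes a customer from the non-empty queue of lowest index. If queues $1,\dots,d$ are empty, it becomes idle.
- While the server is idle, each customer in orbit $i$ seizes it at rate $\nu_i>0$ and leaves at rate $\eta_i\ge0$.

Exponential patience corresponds to $\eta_i=\theta_i$. The model of [19] has $K=1$, $d=0$, $\theta=\nu(1-p')$ and $\eta=0$.

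Set $\nu_i=\eta_i=0$ for $i\le d$, and

$$c_i=\frac{\lambda_ip_i}{\theta_i},\qquad \kappa_i=\nu_i+\eta_i,\qquad \hat\beta_i(u)=\frac{1-\beta_i(u)}{u},\qquad \hat\beta_i(0)=b_i .$$

Let $N_i(t)$ be the number of waiting class $i$ customers. Let $C(t)$ be the class in service, with $C(t)=0$ if the server is idle. The system is empty at time $0$. For $k\in\mathbb N_0^K$ we write $z^k=\prod_iz_i^{k_i}$ and $|k|=\sum_ik_i$, and $e_i$ is the $i$th unit vector.

### 2.2 The conditional means

Consider a process $(C(t),\xi(t))$, with $\xi(t)$ in the box $\prod_i[0,c_i]$, that starts from $(0,0)$ and evolves as follows.

1. **Service.** A class $j$ service lasts an independent time distributed as $B_j$. During it, $\xi_i'=\theta_i(c_i-\xi_i)$ for all $i$.
2. **Inspection.** After a service, queues $1,\dots,d$ are inspected in turn. Inspecting queue $j$ replaces $\xi_j$ by $[\xi_j-A]^+$, where $A$ is a fresh unit exponential variable. If the result is positive, a class $j$ service starts and the inspections stop. Otherwise the inspection fails. If all $d$ inspections fail, the server becomes idle.
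3. **Idle period.** Here $\xi_i'=-\kappa_i\xi_i$, and a class $i$ service starts at rate $\lambda_i+\nu_i\xi_i$.

We construct this process alongside the queueing system, one stage at a time. By the *history* we mean the types and lengths of the past stages, together with the variables $A$ used so far. Suppose that at the start of a stage, given the history, the $N_i$ are independent Poisson variables with means $\xi_i$. This holds at time $0$. By lack of memory, we may use fresh exponential clocks in each stage.

*Service.* Its length is independent of the waiting customers. After time $u$, the number $N_i$ is a binomial thinning of its initial value with parameter $e^{-\theta_iu}$, plus an independent Poisson number of newcomers with mean $c_i(1-e^{-\theta_iu})$. So the $N_i$ remain independent and Poisson, with the means given by rule 1.

*Inspection of queue $j$.* Using fresh randomness, place $N_j$ independent uniform points on $[0,\xi_j]$ and a unit Poisson process on $(\xi_j,\infty)$. Together they form a unit Poisson process on $[0,\infty)$, independent of the history and of the other $N_i$. Let $A$ be its first point. Almost surely, $N_j>0$ if and only if $A<\xi_j$. Moreover, $[N_j-1]^+$ is the number of points in $(A,\xi_j]$. Given $A$, it is Poisson with mean $[\xi_j-A]^+$.

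*Idle period.* Give each customer in orbit $i$ an exponential clock of rate $\kappa_i$, marked as a retrial with probability $\nu_i/\kappa_i$. The retrial epochs and abandonment epochs then form independent Poisson processes with intensities $\nu_i\xi_ie^{-\kappa_iu}$ and $\eta_i\xi_ie^{-\kappa_iu}$. The period ends at the first retrial or new arrival, and these occur at the rates in rule 3. The customers still waiting at time $u$ correspond to the points after $u$. Whether $u$ is fixed or is the stopping time that ends the period, their numbers, given the past, are independent Poisson variables with means $\xi_ie^{-\kappa_iu}$.

Only finitely many stages occur in bounded time, so induction proves the following.

**Theorem 1.** *The queueing system and the process $(C,\xi)$ can be constructed together, with the same $C$, so that the following holds for each $t$. Given $(C(u),\xi(u))_{u\le t}$, the variables $N_i(t)$ are independent and Poisson with means $\xi_i(t)$.*

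Observed at service starts, $\xi$ satisfies (2) if $K=d=1$. It satisfies (3) if $K=1$, $d=0$ and $\eta=0$.

Put $Y_i=1-\xi_i/c_i\in[0,1]$. A service of length $u$ simply multiplies $Y^k$ by $e^{-(k\cdot\theta)u}$. Expanding $\exp(-\sum_l\xi_l(1-z_l))$ in powers of $Y$ gives

$$E\big(z^{N(t)};C(t)=i\big)=\sum_{k\in\mathbb N_0^K}\Pi_k(z)\,E\big(Y(t)^k;C(t)=i\big),\qquad \Pi_k(z)=\prod_{l=1}^Ke^{-c_l(1-z_l)}\frac{(c_l(1-z_l))^{k_l}}{k_l!}.\tag{5}$$

The series converges absolutely for all $z\in\mathbb C^K$. It therefore suffices to find the moments of $Y$.

### 2.3 Stability

The numbers left waiting at service completions form a Markov chain started at $0$. By the construction above, each of its $n$-step probabilities of being at $0$ is at least $e^{-\sum_ic_i}$. Hence $0$ is positive recurrent.

Given the past, the mean time between completions is at most $(\sum_i\lambda_i)^{-1}+\max_ib_i$. The system is therefore regenerative with a finite mean cycle length. Each cycle begins with an independent exponential period, so its length has a density. Consequently the state converges in total variation, for all parameter values. We denote the limit of $(C(t),N(t))$ by $(C,N)$, and we may compute its law by Abel's theorem.

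## 3 The M/G/1 retrial queue with impatient customers

In this section $d=0$, so there are $K$ orbits and no ordinary queues.

### 3.1 Transient analysis

Fix $s>0$ and define

$$x(k)=\int_0^\infty e^{-st}E\big(Y(t)^k;C(t)=0\big)\,dt,\qquad g_i(k)=E\sum_t e^{-st}Y(t)^k .$$

The sum runs over the epochs at which a class $i$ customer seizes an idle server. Note that $0\le x(k)\le1/s$. By rule 3, these epochs have intensity $\lambda_i+\nu_ic_i(1-Y_i)$ during idle periods. Thus

$$g_i(k)=\lambda_ix(k)+\nu_ic_i\big(x(k)-x(k+e_i)\big).\tag{6}$$

Integrating over each class $i$ service gives

$$\int_0^\infty e^{-st}E\big(Y(t)^k;C(t)=i\big)\,dt=g_i(k)\,\hat\beta_i(s+k\cdot\theta).\tag{7}$$

Now follow the function $t\mapsto e^{-st}Y(t)^k$, which goes from $1$ to $0$. During idle periods $Y_i'=\kappa_i(1-Y_i)$. A class $i$ service multiplies the function by an independent factor with mean $\beta_i(s+k\cdot\theta)$. The increments are absolutely summable in expectation, and adding them yields

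$$-1=-s\,x(k)+\sum_i\kappa_ik_i\big(x(k-e_i)-x(k)\big)-\sum_i\big(1-\beta_i(s+k\cdot\theta)\big)g_i(k).\tag{8}$$

For $s\ge0$ define

$$\begin{aligned}a(k)&=s+\sum_i\lambda_i\big(1-\beta_i(s+k\cdot\theta)\big),\\ u_i(k)&=\nu_ic_i\big(1-\beta_i(s+k\cdot\theta)\big),\\ q(k)&=a(k)+\sum_i\big(u_i(k)+\kappa_ik_i\big).\end{aligned}\tag{9}$$

Let $M_s$ be the matrix on $\mathbb N_0^K$ whose only non-zero entries are

$$M_s(k,k+e_i)=\frac{u_i(k)}{q(k)},\qquad M_s(k,k-e_i)=\frac{\kappa_ik_i}{q(k)}.$$

For $s=0$, the row $k=0$ is set to zero. This is the jump matrix of a birth–death chain that is killed at rate $a(k)$. Substituting (6) in (8) gives

$$x=1/q+M_sx.$$

To iterate this equation, let $L=\max_i\nu_ic_i/\lambda_i$ and $\varrho=\sqrt{L/(1+L)}<1$. Since $\sum_iu_i\le La$, we have $\sum_iu_i\le\varrho^2(a+\sum_iu_i)$. The function $H(k)=\varrho^{-|k|}\ge1$ therefore satisfies

$$M_sH(k)=H(k)\,\frac{\varrho^{-1}\sum_iu_i(k)+\varrho\sum_i\kappa_ik_i}{q(k)}\le\varrho H(k),$$

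and the inequality is trivial for a zero row. Hence, for every $s\ge0$,

$$(M_s^n\mathbf 1)(k)\le\varrho^{\,n-|k|}.\tag{10}$$

As $x$ is bounded, the remainder $M_s^nx$ in the iteration tends to zero. With (5) and (7) this proves the following.

**Theorem 2.** *Let $d=0$ and $s>0$, and let the system start empty. Then*

$$x(k)=\sum_{n=0}^\infty\sum_{l}\frac{M_s^n(k,l)}{q(l)},\tag{11}$$

*where the $n$th term is a finite sum, bounded by $\varrho^{n-|k|}/s$. With $g_i$ given by (6),*

$$\begin{aligned}\int_0^\infty e^{-st}E\big(z^{N(t)};C(t)=0\big)dt&=\sum_k\Pi_k(z)\,x(k),\\ \int_0^\infty e^{-st}E\big(z^{N(t)};C(t)=i\big)dt&=\sum_k\Pi_k(z)\,g_i(k)\,\hat\beta_i(s+k\cdot\theta),\qquad i\ge1.\end{aligned}\tag{12}$$

### 3.2 Stationary analysis

The numbers $sx(k)$ lie in $[0,1]$. Let $\pi(k)$ be their pointwise limit along some sequence $s\downarrow0$, and write $\pi_0=\pi(0)$. By (8), $\pi(k)=M_0\pi(k)$ for $k\ne0$. Iterating and using (10), we find $\pi=\pi_0h$, where

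$$h(k)=\sum_{n=0}^\infty M_0^n(k,0).$$

Thus $h(k)$ is the probability that the birth–death chain started at $k$ reaches $0$ before it is killed. Put

$$\bar g_i(k)=\lambda_ih(k)+\nu_ic_i\big(h(k)-h(k+e_i)\big).$$

By (7) with $k=0$, we have $sx(0)+\sum_isg_i(0)\hat\beta_i(s)=1$. In the limit,

$$\pi_0=\Big(1+\sum_ib_i\big[\lambda_i+\nu_ic_i(1-h(e_i))\big]\Big)^{-1}.\tag{13}$$

So the limit does not depend on the sequence. Multiplying (12) by $s$ and using dominated convergence gives the stationary law.

**Theorem 3.** *Let $d=0$. The server utilization is $1-\pi_0$, with $\pi_0$ given by (13), and*

$$E(z^N;C=0)=\pi_0\sum_k\Pi_k(z)h(k),\qquad E(z^N;C=i)=\pi_0\sum_k\Pi_k(z)\,\bar g_i(k)\,\hat\beta_i(k\cdot\theta),\quad i\ge1.\tag{14}$$

The numbers $sx(k)$ are moments of measures on a compact box. Their convergence shows that $h(k)=E_\mu(Y^k)$ for a probability law $\mu$ of $\xi$ on that box. In particular, $h$ is non-increasing in each coordinate.

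This yields a comparison result. Mark with a tilde a second system that differs only in its service times, which have the same means and satisfy $\tilde\beta_i\le\beta_i$ on $[0,\infty)$. Then $\tilde a\ge a$ and $\tilde u_i\ge u_i$. For $s=0$ and $k\ne0$,

$$\tilde q(k)\,(h-\tilde M_0h)(k)=(\tilde a-a)(k)\,h(k)+\sum_i(\tilde u_i-u_i)(k)\,\big(h(k)-h(k+e_i)\big)\ge0 .$$

Since $h(0)=1$, iteration gives $h\ge\tilde h$. By (13), $\tilde\pi_0\le\pi_0$. Jensen's inequality gives $\beta_i(u)\ge e^{-ub_i}$, and we obtain the following.

**Corollary 4.** *Let $d=0$. If the service time LSTs are decreased pointwise on $[0,\infty)$ while the means are kept fixed, the utilization does not decrease. For given means it is maximized by deterministic service times.*

### 3.3 The case of a single orbit

Let $K=1$. We drop the class index and write $a_k,u_k,q_k$ for the quantities in (9). For $s\ge0$ and $k\ge1$ consider

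$$\Phi_k(r)=\frac{k\kappa}{q_k-u_kr}=\frac{k\kappa}{k\kappa+a_k+u_k(1-r)} .$$

This map is non-decreasing and sends $[0,1]$ into itself. On that interval its derivative is at most $u_k/(k\kappa)\le c/k$. The intervals $\Phi_k\circ\dots\circ\Phi_n([0,1])$, $n\ge k$, are therefore nested, and their lengths are at most $\prod_{l=k}^n(c/l)$. They shrink to the single point

$$r_k=\cfrac{k\kappa}{q_k-\cfrac{(k+1)\kappa\,u_k}{q_{k+1}-\cfrac{(k+2)\kappa\,u_{k+1}}{q_{k+2}-\cdots}}}.\tag{15}$$

Hence $(r_k)$ is the only sequence in $[0,1]$ with $r_k=\Phi_k(r_{k+1})$ for all $k\ge1$.

Let $s=0$. The function $h$ is positive, because the chain can descend directly to $0$, and it is non-increasing. It satisfies

$$q_kh(k)=k\kappa\,h(k-1)+u_kh(k+1),\qquad k\ge1.$$

The ratios $h(k)/h(k-1)$ thus lie in $[0,1]$ and obey the same recursion as the $r_k$. So they equal $r_k$.

Now let $s>0$. Put $D_k=q_k-u_kr_{k+1}$ for $k\ge0$. Put $\ell_0=x(0)$, and $\ell_k=x(k)-r_kx(k-1)$ for $k\ge1$. The equation

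$$q_kx(k)=1+k\kappa\,x(k-1)+u_kx(k+1)$$

becomes $D_k\ell_k=1+u_k\ell_{k+1}$. The $\ell_k$ are bounded, and $u_k/D_k\le c/k$ for $k\ge1$, so this recursion can be iterated to infinity. We have proved the following.

**Theorem 5.** *Let $K=1$ and $d=0$.*

*(a) Evaluate (15) at $s=0$. The stationary distribution is given by (14), with*

$$h(k)=r_1r_2\cdots r_k,\qquad \pi_0=\frac1{1+b\,(\lambda+\nu c(1-r_1))}.$$

*The number $r_1$ lies between $\Phi_1\circ\dots\circ\Phi_n(0)$ and $\Phi_1\circ\dots\circ\Phi_n(1)$, and these bounds differ by at most $c^n/n!$.*

*(b) For $s>0$ and an empty start, the transient distribution is given by (12), with*

$$x(0)=\ell_0,\qquad x(k)=\ell_k+r_kx(k-1),\qquad \ell_k=\sum_{n=k}^\infty\frac1{D_n}\prod_{l=k}^{n-1}\frac{u_l}{D_l}.\tag{16}$$

Taking $\kappa=\nu$ in part (a) gives (4).

**Remark 6.** For exponential service times, $\mu$ has density proportional to

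$$\xi^{\lambda/\kappa-1}(c-\xi)^{1/(b\theta)}e^{\nu\xi/\kappa},\qquad 0<\xi<c .$$

Indeed, one integration by parts shows that the moments of $Y$ under this law satisfy the recurrence for $h$. Euler's integral then gives the confluent hypergeometric solution in [9]. As an example, take $\lambda=b=p=1$, $\nu=2$ and $p'=1/2$. For exponential service, both this density and (4) give the utilization $0.6006$. For deterministic service, (4) gives $0.6194$.

### 3.4 Waiting times

Let $K$ again be arbitrary, and tag a class $j$ customer who arrives in steady state. Let $\mathcal S_j$ be the event that he joins the orbit and is eventually served, and let $W_j$ be his time in the orbit. Fix $s\ge0$ and put $s'=s+\theta_j$.

Until he is served, the tagged customer does not affect the others, so we may work with the system without him. First let him arrive at an independent exponential time of rate $\varepsilon$. As $\varepsilon\downarrow0$, the state that he finds converges in total variation to the stationary state, which is the one seen by Poisson arrivals.

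Let $R$ be the residual service time that he finds, and $Y^*$ the value of $Y$ at the end of that service. With $g_i(k)$ evaluated at the discount rate $\varepsilon$,

$$E\big(e^{-s'R}(Y^*)^k;\text{server busy}\big)=\sum_i\varepsilon g_i(k)\,E\Big(e^{-(k\cdot\theta)B_i}\int_0^{B_i}e^{-\varepsilon u-s'(B_i-u)}du\Big).$$

Call this quantity $v_\varepsilon(k)$. It lies in $[0,1]$, and as $\varepsilon\downarrow0$ it tends to

$$v(k)=\pi_0\sum_i\bar g_i(k)\,\frac{\beta_i(k\cdot\theta)-\beta_i(s'+k\cdot\theta)}{s'}.\tag{17}$$

From his arrival onwards, discount time at rate $s'$ when the server is busy and at rate $s+\kappa_j$ when it is idle. The resulting factor is $e^{-st}$ times the conditional probability that, having joined the orbit, he is still there $t$ time units later. Let $x^*(k)$ be the expected discounted integral of $Y^k$ over the subsequent idle periods, on the event that he finds the server busy. Then $x^*\le1/\kappa_j$, and the transform we seek is $p_j\nu_jx^*(0)$.

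The derivation of (8) applies from the end of the service in progress, with initial value $v_\varepsilon(k)$ in place of $1$. It gives $x^*=v_\varepsilon/q^*+M^*x^*$. Here $q^*$ and $M^*$ are built as before from

$$a^*(k)=s+\kappa_j+\sum_i\lambda_i\big(1-\beta_i(s'+k\cdot\theta)\big),\qquad u_i^*(k)=\nu_ic_i\big(1-\beta_i(s'+k\cdot\theta)\big).$$

The bound (10) also holds for $M^*$. We may therefore iterate and then let $\varepsilon\downarrow0$.

**Proposition 7.** *For $d=0$ and $s\ge0$,*

$$E\big(e^{-sW_j};\mathcal S_j\big)=p_j\nu_j\sum_{n=0}^\infty\sum_l (M^*)^n(0,l)\,\frac{v(l)}{q^*(l)}.$$

## 4 An extension to priority retrial queues in any dimension

We now allow any $d\le K$. Two elementary facts are needed. The first concerns a recursion of order one.

**Lemma 8.** *Let $c>0$, $\psi_n\in[0,1]$ and $w_n=\frac{c^n}{n!}\prod_{l<n}\psi_l$. Suppose that a bounded sequence $(v_n)_{n\ge0}$ satisfies*

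$$\frac nc\,v_{n-1}-\psi_nv_n=\chi_n,\qquad n\ge0,$$

*where the first term is absent for $n=0$. Then*

$$v_n=\sum_{l>n}\frac{n!\,c^{\,l-n}}{l!}\,\chi_l\prod_{r=n+1}^{l-1}\psi_r,\qquad \sum_{n\ge0}w_n\chi_n=0.\tag{18}$$

*Proof.* Iterate $v_n=\frac c{n+1}(\chi_{n+1}+\psi_{n+1}v_{n+1})$. The remainder vanishes because $(v_n)$ is bounded, which gives the first formula. The second follows by substituting $v_0$ in $\chi_0+\psi_0v_0=0$. ∎

The second fact concerns an inspection of queue $j$, which replaces $Y_j=y$ by $y^+=\min(y+A/c_j,1)$. For $n\ge1$,

$$E\big((y^+)^n\big)-y^n=\int_y^1nu^{n-1}e^{-c_j(u-y)}du=\frac n{c_j}E\big((y^+)^{n-1};\,y^+<1\big).\tag{19}$$

The event $y^+<1$ is exactly the event that a class $j$ service starts.

### 4.1 Nested busy periods

For $1\le i\le K$ and $0\le j\le d$, an *$(i,j)$-period* begins with a class $i$ service at an instant when $Y_1=\dots=Y_j=1$. It ends at the first completion at which the inspections of queues $1,\dots,j$ all fail. Thus an $(i,0)$-period is a single service.

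The course of such a period does not depend on the $Y_l$ with $l>j$, and these decay at rates $\theta_l$ throughout it. At each completion the period ends with conditional probability at least $e^{-(c_1+\dots+c_j)}$. So the mean number of services in it is finite. Let $\gamma_{i,j}$ be the LST of its length, so that $\gamma_{i,0}=\beta_i$.

For $j\ge1$, an $(i,j)$-period consists of an $(i,j-1)$-period followed by some number of $(j,j-1)$-periods. Queue $j$ is inspected after each of these. For $\sigma\ge0$ put

$$m_{i,j}(\sigma,n)=E\sum_te^{-\sigma t}Y_j(t)^n .$$

Here $t$ runs over the starts of services taken from queue $j$, measured from the beginning of the period, and $Y_j(t)$ is the value after the inspection. This quantity is bounded in $(\sigma,n)$ and continuous in $\sigma$.

Follow $e^{-\sigma t}Y_j(t)^n$ through the period. It starts at $1$, and its final value has mean $\gamma_{i,j}(\sigma)$. After the first sub-period its mean is $\gamma_{i,j-1}(\sigma+n\theta_j)$. Each later sub-period multiplies it by an independent factor with mean $\gamma_{j,j-1}(\sigma+n\theta_j)$. By (19), the inspections add $\frac n{c_j}m_{i,j}(\sigma,n-1)$ in expectation. Hence

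$$\frac n{c_j}m_{i,j}(\sigma,n-1)-\psi_n\,m_{i,j}(\sigma,n)=\gamma_{i,j}(\sigma)-\gamma_{i,j-1}(\sigma+n\theta_j),$$

where $\psi_n=1-\gamma_{j,j-1}(\sigma+n\theta_j)$. With $w_n=\frac{c_j^n}{n!}\prod_{l<n}\psi_l$, Lemma 8 gives

$$\gamma_{i,j}(\sigma)=\frac{\sum_{n\ge0}w_n\,\gamma_{i,j-1}(\sigma+n\theta_j)}{\sum_{n\ge0}w_n},\tag{20}$$

$$m_{i,j}(\sigma,n)=\sum_{l>n}\frac{n!\,c_j^{\,l-n}}{l!}\big(\gamma_{i,j}(\sigma)-\gamma_{i,j-1}(\sigma+l\theta_j)\big)\prod_{r=n+1}^{l-1}\psi_r .\tag{21}$$

For $i=j=1$, formula (20) is the busy period transform of [17].

### 4.2 Transient and stationary analysis

Define $x(k)$ and $g_i(k)$ as in Section 3.1. When the server is idle we have $Y_1=\dots=Y_d=1$. So both quantities depend only on $(k_{d+1},\dots,k_K)$, and (6) still holds.

Each seizure of the idle server by class $i$ opens an $(i,d)$-period, after which the server is idle again. Hence (8) holds on $\mathbb N_0^{K-d}$ with $\gamma_{i,d}$ in place of $\beta_i$. The bound (10) and the derivations of $x$ and $h$ in Sections 3.1–3.3 carry over unchanged. In (9), the sum that defines $a(k)$ runs over all $K$ classes. If $d=K$, we simply have $x=1/a(0)$ and $h=1$.

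It remains to count the services taken from the queues. For $j\le d$, let $f_j(k)=E\sum_te^{-st}Y(t)^k$, summed over the starts of services taken from queue $j$. Put $f_j=0$ for $j>d$.

For fixed $j\le d$, the busy time splits into consecutive $(i,j)$-periods with varying $i$. Each is opened either from the idle state or by a customer from a queue $l>j$. During such a period, $e^{-st}\prod_{l>j}Y_l^{k_l}$ decays at rate $\sigma_j=s+\sum_{l>j}k_l\theta_l$. Therefore

$$f_j(k)=\sum_{i=1}^Kg_i(k)\,m_{i,j}(\sigma_j,k_j)+\sum_{l=j+1}^df_l(k)\,m_{l,j}(\sigma_j,k_j).\tag{22}$$

This gives $f_d,f_{d-1},\dots,f_1$ in turn. Formula (7) now holds with $g_i+f_i$ in place of $g_i$. The coefficients in (22) are continuous at $s=0$, so the passage to the stationary law is the same as in Section 3.2. We have proved the following.

**Theorem 9.** *Let $0\le d\le K$. Compute $\gamma_{i,j}$ and $m_{i,j}$ from (20) and (21), and form the rates (9) on $\mathbb N_0^{K-d}$ with $\gamma_{i,d}$ in place of $\beta_i$.*

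*(a) For $s>0$ and an empty start, $x$ is given by (11). The joint transient distribution is given by (12) with $g_i+f_i$ in place of $g_i$, where $g_i$ and $f_i$ are given by (6) and (22).*

*(b) Define $h$ and $\bar g_i$ as in Section 3.2. Define $\bar f_j$ by (22) with $s=0$ and $\bar g_i$ in place of $g_i$, and put $\bar f_j=0$ for $j>d$. The joint stationary distribution is given by (14) with $\bar g_i+\bar f_i$ in place of $\bar g_i$, and*

$$\pi_0=\Big(1+\sum_{i=1}^Kb_i\big(\bar g_i(0)+\bar f_i(0)\big)\Big)^{-1}.$$

*(c) If there is one orbit, then $h(k)=r_1\cdots r_k$ and (16) holds, with $r_k$ the continued fraction (15) for these rates.*

The factors $\hat\beta_i$ in (12) and (14) still refer to the original service times.

### 4.3 The constant retrial policy

Finally we treat the retrial policy of [7, Section 8.1]. Let $K=d+1$. While the server is idle, nobody abandons, and a non-empty orbit sends it one customer at a constant rate $\alpha>0$. All other rules are unchanged, so every component is thinned during every service.

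The construction of Section 2.2 applies with a new rule 3. During idle periods $\xi$ is constant between inspections, new class $i$ customers start service at rate $\lambda_i$, and the orbit is inspected as in rule 2 at rate $\alpha$. Section 2.3 is unaffected.

Let $Y^+(t)=\min(Y_K(t)+A/c_K,1)$, with $A$ an independent unit exponential variable, and put

$$v_n=\int_0^\infty e^{-st}E\big(Y^+(t)^n;\,Y^+(t)<1,\,C(t)=0\big)dt,\qquad x_\emptyset=\int_0^\infty e^{-st}P\big(Y^+(t)=1,\,C(t)=0\big)dt .$$

Thus $x_\emptyset$ is the transform of the probability that the system is empty. Write

$$a_n=s+\sum_{i=1}^K\lambda_i\big(1-\gamma_{i,d}(s+n\theta_K)\big),\qquad \phi_n=1-\gamma_{K,d}(s+n\theta_K).$$

Identity (19), and the argument that gave (8), yield

$$x(n)=x_\emptyset+v_n-\frac n{c_K}v_{n-1},\qquad -1=-a_nx(n)+\alpha\frac n{c_K}v_{n-1}-\alpha\phi_nv_n.\tag{23}$$

Eliminating $x(n)$ leads to the equation of Lemma 8, with $c=c_K$ and

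$$\psi_n=\frac{a_n+\alpha\phi_n}{a_n+\alpha},\qquad \chi_n=\frac{a_nx_\emptyset-1}{a_n+\alpha}.$$

**Proposition 10.** *Under this policy, for $s>0$ and an empty start,*

$$x_\emptyset=\frac{\sum_{n\ge0}w_n/(a_n+\alpha)}{\sum_{n\ge0}w_na_n/(a_n+\alpha)},\qquad w_n=\frac{c_K^n}{n!}\prod_{l<n}\psi_l .$$

*The $v_n$ and $x(n)$ follow from (18) and (23). The joint transient distribution is then given by (12) and (22) as in Theorem 9(a), with $x(k)=x(k_K)$ and $g_i(k)=\lambda_ix(k_K)+\alpha v_{k_K}1_{\{i=K\}}$. Multiplying by $s$ and letting $s\downarrow0$ gives the stationary distribution.*

**Remark 11.** Lemma 8 also applies to cyclic exhaustive polling in which waiting customers abandon at all times. Abandonment restricted to the beginnings and ends of visits was analysed in [2]. Let the switch-over time after queue $j$ be $S_j>0$. It acts on $Y$ like a service.

Suppose that a visit to queue $j$ starts with $Y_j=y$ and has length $T$. The argument of Section 4.1 gives the equation of Lemma 8 with $c=c_j$, $\psi_n=1-\beta_j(\sigma+n\theta_j)$ and $\chi_n=E(e^{-\sigma T})-y^n$. Hence

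$$E(e^{-\sigma T})=\frac{\sum_nw_ny^n}{\sum_nw_n}.$$

The visit and the following switch-over therefore multiply the vector $(E(Y^k))_k$ by a non-negative matrix $G_j$. Its entries vanish unless $k'$ agrees with $k$ outside coordinate $j$, and then

$$G_j(k,k')=E\big(e^{-(k\cdot\theta)S_j}\big)\,\frac{w_{k_j'}}{\sum_nw_n},\qquad \sigma=\sum_{l\ne j}k_l\theta_l .$$

We have $G_j(0,0)=1$, and all other row sums are uniformly below $1$. So the moments at the starts of cycles converge geometrically to $\lim_n(G_K\cdots G_1)^n(k,0)$. The expansion (5) then gives the joint queue length distribution at those epochs.

## 5 A scaling limit

Let $d=0$ and $p_i=1$, and consider a family of systems indexed by $\epsilon\downarrow0$. The retrial rates and service time distributions are fixed, with $E(B_i^2)<\infty$. We assume that

$$\theta_i=\epsilon^2\vartheta_i,\qquad \eta_i=O(\epsilon^2),\qquad \lambda_i\to\bar\lambda_i>0,\qquad \rho:=\sum_i\lambda_ib_i=1+\delta\epsilon+o(\epsilon),\tag{24}$$

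where $\vartheta_i>0$ and $\delta\in\mathbb R$. Put

$$\tau=\sum_i\frac{\bar\lambda_ib_i}{\nu_i},\qquad \vartheta=\sum_i\frac{\bar\lambda_ib_i\vartheta_i}{\nu_i},\qquad \omega=\frac{2\tau}{\sum_i\bar\lambda_iE(B_i^2)}.$$

We pass to the limit in the stationary equation for $\mu$, in the manner of [6]. A service of length $B$ increases $\xi_i$ by

$$\Delta_i(\xi,B)=(\lambda_i-\theta_i\xi_i)\,\frac{1-e^{-\theta_iB}}{\theta_i}\in[0,\lambda_iB].$$

Uniformly over the box, $E\Delta_i(\xi,B_j)=(\lambda_i-\theta_i\xi_i)b_j+O(\epsilon^2)$. For $F$ of class $C^1$ define

$$\mathcal AF(\xi)=-\sum_i\kappa_i\xi_i\,\partial_iF(\xi)+\sum_j(\lambda_j+\nu_j\xi_j)\,E\big(F(\xi+\Delta(\xi,B_j))-F(\xi)\big).$$

For $F=Y^k$, the identity $E_\mu(\mathcal AF)=0$ is the recurrence for $h$. By polynomial approximation on the box, it holds for every $F$ of class $C^1$. We apply it three times, writing

$$\zeta=\epsilon\xi,\qquad R(\zeta)=\sum_jb_j\nu_j\zeta_j,\qquad G(\zeta)=\sum_jb_j\vartheta_j\zeta_j.$$

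*Tightness.* Take $F=b\cdot\xi$. Uniformly over the box,

$$\begin{aligned}\mathcal AF&=-\frac R\epsilon+\Big(\rho+\frac R\epsilon\Big)(\rho-\epsilon G)+O(\epsilon)(1+|\zeta|)\\&=1+\delta R-RG+o(1)(1+|\zeta|).\end{aligned}\tag{25}$$

On the positive orthant, $RG$ is at least a positive multiple of $|\zeta|^2$. So $E_\mu|\zeta|^2$ stays bounded. Let $\bar\mu$ be a weak limit of the laws of $\zeta$ along a subsequence. Functions of at most linear growth are uniformly integrable along it.

*Collapse onto a ray.* Take $F=f(\epsilon\xi)$, with $f$ of class $C^2$ and compact support in $\mathbb R^K$. By Taylor's formula,

$$\mathcal AF=\sum_i(\bar\lambda_iR-\nu_i\zeta_i)\,\partial_if(\zeta)+o(1)(1+|\zeta|).$$

The sum on the right therefore has mean zero under $\bar\mu$. Apply this to $f$ composed with the linear flow $\zeta_i'=\bar\lambda_iR(\zeta)-\nu_i\zeta_i$. It follows that $\bar\mu$ is invariant under that flow.

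In the variables $b_i\zeta_i$, the flow is the forward equation of an irreducible Markov chain. This chain jumps from $j$ at rate $\nu_j$ and lands in $i$ with probability $\bar\lambda_ib_i$. Every trajectory in the orthant thus converges to the ray $\zeta_i=\bar\lambda_iZ/\nu_i$, $Z\ge0$. Hence $\bar\mu$ is carried by this ray, on which $R=Z$, $G=\vartheta Z$ and $b\cdot\zeta=\tau Z$.

*The law on the ray.* Take $F=\epsilon^{-1}f(\epsilon\,b\cdot\xi)$, where $f'$ is of class $C^1$ with compact support in $\mathbb R$. Then $\mathcal AF$ equals $f'(b\cdot\zeta)$ times (25), plus

$$\sum_j(\epsilon\lambda_j+\nu_j\zeta_j)\,E\Big(J_j^2\int_0^1(1-u)f''(b\cdot\zeta+u\epsilon J_j)\,du\Big),\qquad J_j=b\cdot\Delta(\xi,B_j).$$

We have $0\le J_j\le\rho B_j$, and $J_j\to B_j$ locally uniformly in $\zeta$. So the displayed term is $O(1+|\zeta|)$, and it converges locally uniformly to $\frac12f''(b\cdot\zeta)\sum_j\nu_j\zeta_jE(B_j^2)$. With $\varphi(z)=f'(\tau z)$, we obtain

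$$E_{\bar\mu}\big(\omega(1+\delta Z-\vartheta Z^2)\varphi(Z)+Z\varphi'(Z)\big)=0\tag{26}$$

for every $\varphi$ of class $C^1$ with compact support.

On $(0,\infty)$, equation (26) is a first-order differential equation in the sense of distributions. It forces a density proportional to $z^{\omega-1}e^{\omega(\delta z-\vartheta z^2/2)}$. By integration by parts, this density contributes nothing to (26), even when $\varphi(0)\ne0$. Thus $\varphi(0)\,\bar\mu(Z=0)=0$, so there is no atom at zero. This determines $\bar\mu$, and the whole family converges.

*The law at an arbitrary time.* Let $B_j^e$ be an independent variable with LST $\hat\beta_j/b_j$. Note that $\bar g_j(k)=E_\mu((\lambda_j+\nu_j\xi_j)Y^k)$. By (14), the vector $N$ is therefore mixed Poisson, and its random mean vector $\xi^*$ satisfies

$$E(F(\xi^*))=\pi_0\,E_\mu\Big(F(\xi)+\sum_jb_j(\lambda_j+\nu_j\xi_j)\,F\big(\xi+\Delta(\xi,B_j^e)\big)\Big).$$

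Taking $F=1$ gives $\pi_0^{-1}=1+\rho+E_\mu(R(\zeta))/\epsilon$. Moreover, $\epsilon\Delta_i(\xi,B_j^e)\le\epsilon\lambda_iB_j^e\to0$. It follows that $\epsilon\xi^*$ converges to the law $\bar\mu$ weighted by $Z/E_{\bar\mu}(Z)$. Given $\xi^*$, the variance of $\epsilon N_i$ is $\epsilon^2\xi_i^*$, which tends to zero in probability. So $\epsilon N$ has the same limit.

**Theorem 12.** *Let $d=0$, $p_i=1$ and $E(B_i^2)<\infty$. Keep the retrial rates and service time distributions fixed, and assume (24). Then the stationary orbit sizes satisfy*

$$\epsilon\,(N_1,\dots,N_K)\ \Rightarrow\ \Big(\frac{\bar\lambda_1}{\nu_1},\dots,\frac{\bar\lambda_K}{\nu_K}\Big)Z^*,$$

*where $Z^*$ has density proportional to $z^{\omega}e^{\omega(\delta z-\vartheta z^2/2)}$ on $(0,\infty)$. Moreover, $\pi_0/\epsilon\to E(1/Z^*)$.*

**Remark 13.** The diffusion limits in [5, 18] are reflected Ornstein–Uhlenbeck processes, whose stationary laws are truncated normal. Retrials produce the additional factor $z^\omega$. The same factor appears in the gamma limit for persistent customers [9].

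## 6 Conclusion

A single-server queue with Poisson arrivals and exponentially impatient customers, in ordinary queues or in orbits, is a Poisson mixture over an autoregressive process with dependent coefficients. For one orbit and any number of priority queues, this gives the joint distribution in terms of explicit series and one continued fraction. In particular, it gives the utilization in the model of [19].

For several orbits our answer is a convergent sum over lattice paths, and we do not know whether it can be reduced further. The waiting time, comparison and scaling results were proved only without priority queues. Systems with several servers, batch arrivals, or non-exponential patience or retrial times remain outside the present analysis.
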